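\documentclass[a4paper,11pt]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{remark}{Remark}

\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{The Cost of Layerwise Scan:\\ Sparse Boltzmann Machines and a Square-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Guo, Kara and Zhang showed that scanning a bipartite model layer by layer, instead of updating random variables, multiplies the relaxation time by at most the number of variables. A loss of this order occurs on the complete bipartite graph. We ask how far their bound can be improved on other graphs. On near-optimal expanders of degree $d$ and density at most $1/2$, including almost all bipartite graphs, the worst-case loss is $\sqrt d$ up to a factor $O(\log d)$. The lower bound is given by a Restricted Boltzmann Machine with equal weights. It holds at arbitrarily large girth, for both relaxation and mixing times, and for every sampler that changes one layer at a time. The upper bound holds for every Markov random field on the graph. Degree alone does not force a loss: on planar graphs, and on lattices of every dimension, the loss is bounded by an absolute constant.
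\end{abstract}

\maketitle

\section{Introduction}

A Gibbs sampler repeatedly redraws one variable from its conditional distribution. When the interaction graph is bipartite, as in Restricted and Deep Boltzmann Machines, there are two standard schedules. The \emph{random-update} sampler $P_{RU}$ redraws a uniformly chosen variable at each step. The \emph{alternating-scan} sampler $P_{AS}$ redraws one whole layer and then the other. One step of $P_{AS}$, called an epoch, costs $n$ updates, where $n$ is the number of variables. We therefore compare the two samplers for a distribution $\pi$ through the \emph{slowdown}
\[
 s(\pi):=\frac{n\,T_{rel}(P_{AS})}{T_{rel}(P_{RU})}.
\]

\citet{GKZ} proved that $s(\pi)\le n$. They also showed that the slowdown has order $n$ for independent sets in a complete bipartite graph, and they proposed finer comparisons as a direction for further work. Their example uses every edge of the graph: one occupied vertex blocks the entire opposite layer. Its mechanism disappears if half of the edges are deleted at random, and it has no counterpart in a graph without $4$-cycles. So one may ask: \emph{can layerwise scan be much slower than random updates when the graph has no large complete bipartite subgraph, and if so, by how much?}

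\subsection{Main results.}
Call a bipartite graph an \emph{$(N,d,\lambda)$-graph} if each layer has $N$ vertices and the $N\times N$ biadjacency matrix $A$ satisfies
\[
 \Big\|A-\frac dN\one\one^{\top}\Big\|\le\lambda .
\]
We do not require regularity. For a $d$-regular graph, the left side is the second singular value of $A$.

\begin{theorem}[{\bf Main Theorem}]\label{thm:main}
There are absolute constants $\eps,c,C>0$ such that the following holds for every $(N,d,\lambda)$-graph $G$ with $0<d\le N/2$.
\begin{enumerate}
\item If $d\ge C\lambda$, then the distribution $\pi(x,y)\propto\exp(\frac{\eps}{\lambda}x^\top Ay)$ on $\{\pm1\}^N\times\{\pm1\}^N$ satisfies
\[
 \min\left\{s(\pi),\ \frac{n\,T_{mix}(P_{AS})}{T_{mix}(P_{RU})}\right\}\ \ge\ c\,\frac{d/\lambda}{\log(d/\lambda)} .
\]
\item Every Markov random field $\pi$ on $G$ satisfies $s(\pi)\le 2\lambda+1$.
\end{enumerate}
In particular, if $\lambda=O(\sqrt d)$ and $d$ is large, then the worst-case slowdown on $G$ is $\Omega(\sqrt d/\log d)$ and $O(\sqrt d)$.
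\end{theorem}

The method behind the second part also applies to graphs that are not expanders.

\begin{theorem}\label{thm:upper}
Let $\pi$ be a Markov random field on a bipartite graph $G$.
\begin{enumerate}
\item If $G$ has maximum degree $\Delta\ge1$, then $s(\pi)\le\Delta+1$.
\item Suppose that the edges can be oriented so that all out-degrees are at most $k$, where $k\ge 1$, and any two vertices have at most $\ell$ common out-neighbours. Then $s(\pi)\le 1+2\ell+2\sqrt{\ell^2+k}$. In particular, $s(\pi)<10$ if $G$ is planar.
\item If $G$ is a subgraph of $\mathbb Z^D$, with layers given by parity, then $s(\pi)\le 1+(1+\sqrt\gamma)^2\le5$ for every $D$, where $\gamma=n/T_{rel}(P_{RU})$.
\end{enumerate}
\end{theorem}

The contributions are organized as follows.
\begin{enumerate}
\item In Section~\ref{sec:upper} we prove the upper bounds. All of them come from one inequality, which bounds the slowdown in terms of a placement of the vertices in Euclidean space. An example shows that $\Delta+1$ cannot be replaced by anything below $\Delta$, and that the limiting constant $2$ for lattices is exact.
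\item In Section~\ref{sec:lower} we prove the lower bound, which is the main work. Both samplers need exponential time on our model, so their ratio is decided by the prefactors. We bound both times, up to absolute constants, in terms of the same partition function, which then cancels.
\item In Section~\ref{sec:ml} we apply the results to randomly pruned machines, to graphs of large girth, and to Deep Boltzmann Machines.
\end{enumerate}

\section{Related Work}

The closest work is \citep{GKZ}, whose example is modelled on the two-islands example of \citet{HDMR}. For arbitrary distributions and scan orders, \citet{GM} proved that the slowdown is $O(n^2)$. This is attained by an example of \citet{RR} on the complete graph. In the other direction, the slowdown is never below $1/2$; see \citet{Kwon}.

The best graph-dependent upper bound that we know of is $O(\Delta^2)$, for every scan order \citep[Theorem~1.2]{BR}. For general projections the same estimate is the detectability lemma \citep{AALV,AAV}. For the alternating scan, we replace $\Delta^2$ by $\Delta+1$ in general and by $O(\sqrt\Delta)$ in the absence of $4$-cycles. We know of no earlier example of unbounded layerwise slowdown on graphs without $4$-cycles. Other work proves rapid mixing of the alternating scan under conditions on the interactions \citep{BCSV,FGY}. Our upper bounds need no such conditions.

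Several of our tools have precedents. Squaring a sum of projections and using the positivity of commuting pairs goes back at least to \citet{Knabe}; see \citet{BCDP} for Markov chains. Our vector certificates are in the spirit of the theta function of \citet{Lovasz}. Lemma~\ref{lem:two} is a weak form of the two-spin estimate of \citet[Lemma~3.4]{Wang}, and we sum it over pairs as he does. We include a proof for completeness. Rapid mixing of Ising models with a large negative eigenvalue is studied by \citet{MS}, and \citet[Remark~1.4]{Wang} reports a one-sided spectral criterion of Guo and Zhang. We therefore claim no novelty for the Poincar\'e inequality in Lemma~\ref{lem:confined}.

The idea that a ferromagnet on an expander is well behaved up to inverse temperature of order $1/\sqrt d$, once its magnetization is fixed, comes from \citet{BBD}. Our decomposition along the magnetization combines Gaussian smoothing, as in \citet{BB}, with a covariance estimate of the kind used in the two-scale method \citep{GOVW}. For the general theory of prefactors in metastable systems, see \citet{BdH}.

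\section{Preliminaries on Markov Chains}

Let $G=(V,E)$ be a bipartite graph with layers $V_1,V_2$, and let $n=|V|$. A \emph{Markov random field} on $G$ is a distribution
\[
 \pi(\sigma)\propto\prod_{v\in V}\phi_v(\sigma_v)\prod_{uv\in E}\phi_{uv}(\sigma_u,\sigma_v)
\]
over a finite alphabet, with nonnegative factors. We always assume that its support has at least two elements and is connected by single-variable changes. Inner products and norms of functions are those of $L_2(\pi)$, unless another measure is under discussion. We write $\pi(f)$ for the mean of $f$, and $\Pi$ for the projection $f\mapsto\pi(f)$.

Let $T_v$ be the kernel that redraws $\sigma_v$ given all other variables. The two samplers are
\[
 P_{RU}=\frac1n\sum_{v\in V}T_v,\qquad P_{AS}=P_1P_2,\qquad\text{where } P_i=\prod_{v\in V_i}T_v .
\]
The lazy version of $P_{RU}$, used in \citep{GKZ}, has exactly twice the relaxation time. For any kernel $P$ that preserves $\pi$, set
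\[
 T_{rel}(P)=\frac1{1-\|P-\Pi\|},\qquad
 T_{mix}(P)=\min\Big\{t:\max_\sigma\|P^t(\sigma,\cdot)-\pi\|_{TV}\le\frac1{2e}\Big\}.
\]
These agree with the definitions in \citep{GKZ}, because $\|PP^*-\Pi\|=\|P-\Pi\|^2$.

\subsection{Projections and the Dirichlet Form}
Each $Q_v:=I-T_v$ is an orthogonal projection. Two non-adjacent variables are independent given the rest, so their projections commute. Hence $P_1$ and $P_2$ are orthogonal projections, and
\begin{equation}\label{eq:positive}
 \ip{Q_uf,Q_vf}=\|Q_uQ_vf\|^2\ge0\qquad\text{whenever } uv\notin E.
\end{equation}
Put $L_i=\sum_{v\in V_i}Q_v$ and $L=L_1+L_2$. Note that $P_iL_i=0$. The Dirichlet form is
\[
 \cE(f,g)=\ip{f,Lg},\qquad \cE(f)=\cE(f,f)=\sum_v\|Q_vf\|^2 .
\]
The kernel of $L$ consists of the constants. Its smallest positive eigenvalue $\gamma$ is the best constant in $\gamma\Var(f)\le\cE(f)$. A non-constant function of a single variable shows that $\gamma\le1$. Since $P_{RU}=I-L/n$ is positive semidefinite,
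\begin{equation}\label{eq:s}
 T_{rel}(P_{RU})=n/\gamma,\qquad s(\pi)=\gamma\,T_{rel}(P_{AS}).
\end{equation}

Now let $\mu$ be a positive distribution on $\{\pm1\}^V$. Let $m_v$ and $q_v=1-m_v^2$ be the conditional mean and variance of $\sigma_v$ given the other spins. Let $\partial_vf=\frac12(f|_{\sigma_v=1}-f|_{\sigma_v=-1})$. Then $Q_vf=(\sigma_v-m_v)\partial_vf$, and
\begin{equation}\label{eq:dirichlet}
 \cE(f,g)=\sum_v\mu(q_v\,\partial_vf\,\partial_vg),\qquad
 \cE(f)=\sum_{\{\sigma,\tau\}}\frac{\mu(\sigma)\mu(\tau)}{\mu(\sigma)+\mu(\tau)}\big(f(\sigma)-f(\tau)\big)^2 .
\end{equation}
The last sum runs over unordered pairs that differ in one spin.

\section{Alternating Scan on a Given Graph}\label{sec:upper}

\begin{definition}
Let $0\le\beta<\alpha$ and $R\ge\beta$. An \emph{$(\alpha,\beta,R)$-certificate} for $G$ is a family of Euclidean vectors $(z_v)_{v\in V}$ with $|z_v|^2\le R$ such that, for distinct $u$ and $v$,
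\begin{itemize}
\item $z_u\cdot z_v=\alpha$ if $uv\in E$;
\item $z_u\cdot z_v\le\alpha$ if $u$ and $v$ are in different layers;
\item $z_u\cdot z_v\le\beta$ if $u$ and $v$ are in the same layer.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:cert}
If $G$ has an $(\alpha,\beta,R)$-certificate, then every Markov random field on $G$ satisfies
\[
 s(\pi)\le\frac{R-\beta+\alpha\gamma}{\alpha-\beta}\le1+\frac R{\alpha-\beta}.
\]
\end{lemma}

\begin{proof}
For a function $h$, write $\Sigma(h)=\|L_1h\|^2+\|L_2h\|^2$. The entrywise inner product of two Gram matrices is nonnegative. By \eqref{eq:positive}, we may replace $z_u\cdot z_v$ by its upper bound whenever $uv\notin E$. Thus
\[
 0\le\sum_{u,v}(z_u\cdot z_v)\ip{Q_uh,Q_vh}
 \le R\,\cE(h)+\beta\big(\Sigma(h)-\cE(h)\big)+2\alpha\ip{L_1h,L_2h}.
\]
Since $2\ip{L_1h,L_2h}=\|Lh\|^2-\Sigma(h)$, this says that
\begin{equation}\label{eq:split}
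 (\alpha-\beta)\Sigma(h)\le(R-\beta)\cE(h)+\alpha\|Lh\|^2 .
\end{equation}

Let $r=\|P_1P_2-\Pi\|$. If $r=0$, then $s(\pi)=\gamma$ and the claim holds. Otherwise, choose singular vectors $f,g$ of norm one and mean zero with $P_1P_2g=rf$ and $P_2P_1f=rg$. Then $P_1f=f$, $P_2g=g$, $P_1g=rf$ and $P_2f=rg$. The function $\psi=f+g$ has $\|\psi\|^2=2+2r>0$ and $(P_1+P_2)\psi=(1+r)\psi$. Therefore
\[
 \|(I-P_1)\psi\|^2+\|(I-P_2)\psi\|^2=(1-r)\|\psi\|^2 .
\]
Let $h$ solve $Lh=\psi$, so that $\cE(h)\le\|\psi\|^2/\gamma$. Using $P_iL_i=0$, Cauchy--Schwarz and \eqref{eq:split}, we get
\[
 \|\psi\|^4=\Big(\sum_{i=1}^2\ip{(I-P_i)\psi,L_ih}\Big)^2
 \le(1-r)\|\psi\|^2\,\Sigma(h)
 \le(1-r)\,\frac{(R-\beta)/\gamma+\alpha}{\alpha-\beta}\,\|\psi\|^4 .
\]
The lemma follows from \eqref{eq:s} and $\gamma\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(2) and Theorem~\ref{thm:upper}]
Suppose that $0\le p<1$ and $\|A-p\one\one^\top\|\le\lambda$, where the layers may have different sizes. The matrix
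\[
 \begin{pmatrix}\lambda I&A-p\one\one^\top\\ (A-p\one\one^\top)^\top&\lambda I\end{pmatrix}
\]
is positive semidefinite, so it is the Gram matrix of a $(1-p,0,\lambda)$-certificate. Hence $s(\pi)\le1+\lambda/(1-p)$. Taking $p=d/N$ gives Theorem~\ref{thm:main}(2). Taking $p=0$ and $\lambda=\Delta$ gives Theorem~\ref{thm:upper}(1).

For Theorem~\ref{thm:upper}(2), let $K=2\ell+2\sqrt{\ell^2+k}$ and $\eta=2/K$. With $(e_v)$ orthonormal, put $z_v=e_v+\eta\sum_{u:\,v\to u}e_u$. Two vertices in different layers have inner product $\eta$ if they are adjacent and $0$ otherwise. Two vertices in the same layer have inner product at most $\ell\eta^2$. This is an $(\eta,\ell\eta^2,1+k\eta^2)$-certificate. Since $K^2=4\ell K+4k$,
\[
 s(\pi)\le1+\frac{1+k\eta^2}{\eta-\ell\eta^2}=1+\frac{K^2+4k}{2K-4\ell}=1+K .
\]
Every subgraph of a planar bipartite graph has at most twice as many edges as vertices. By Hall's theorem, such a graph has an orientation with out-degrees at most $2$. So we may take $k=\ell=2$, and $5+2\sqrt6<10$.

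For Theorem~\ref{thm:upper}(3), let $0<\alpha<1$. The kernel $\alpha^{|i-j|}$ on $\mathbb Z$ is positive semidefinite, and so is its tensor power $\alpha^{\|u-v\|_1}$ on $\mathbb Z^D$. This gives an $(\alpha,\alpha^2,1)$-certificate, and hence
\[
 s(\pi)\le1+\frac1\alpha+\frac\gamma{1-\alpha}.
\]
Now take $\alpha=1/(1+\sqrt\gamma)$.
\end{proof}

\begin{remark}
By \citep[Theorems~2 and~3]{GKZ}, any bound $s(\pi)\le K$ implies
\[
 n\,T_{mix}(P_{AS})=O\big(K\log(1/\pi_{min})\,T_{mix}(P_{RU})\big),
\]
where $\pi_{min}$ is the least positive probability of a configuration.
\end{remark}

Adding a fugacity to the example of \citet{GKZ} shows that two of the constants above are sharp.

\begin{example}\label{ex:biclique}
Give each independent set $I$ of $K_{m,m}$ probability proportional to $\theta^{|I|}$. The events that $I$ meets $V_1$ and that $I$ meets $V_2$ have correlation $-1+(1+\theta)^{-m}$. Their indicators are fixed by $P_2$ and $P_1$ respectively, so $T_{rel}(P_{AS})\ge(1+\theta)^m$.

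The state space consists of two cubes that share the point $\emptyset$. Conditioned on one cube, $\pi$ is a product measure $\mu$. Expand $f$ on that cube in the orthonormal product basis $(\chi_S)$. Then $\chi_S(\emptyset)^2=\theta^{|S|}$ and $\cE_\mu(f)=\sum_S|S|\hat f_S^2$. By Cauchy--Schwarz,
\[
 \mu\big((f-f(\emptyset))^2\big)=\Var_\mu(f)+\Big(\sum_{S\neq\emptyset}\hat f_S\chi_S(\emptyset)\Big)^2
 \le\Big(1+\sum_{j=1}^m\binom mj\frac{\theta^j}{j}\Big)\cE_\mu(f).
\]
Summing over the two cubes gives $1/\gamma\le(1+o(1))\theta^m/m$ as $\theta\to\infty$. Thus $s(\pi)\ge m-o(1)$, and Theorem~\ref{thm:upper}(1) is tight up to the additive $1$. Moreover $\gamma\to0$, since $\gamma T_{rel}(P_{AS})\le m+1$. The case $m=2$ is a face of $\mathbb Z^2$, so the limit $2$ in Theorem~\ref{thm:upper}(3) is exact.
\end{example}

\section{Boltzmann Machines on Expanders}\label{sec:lower}

We prove the lower bound for every weight matrix that is close to a constant matrix. Let $B$ be a real $N\times N$ matrix, let $\kappa>0$, and assume
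\begin{equation}\label{eq:assume}
 \|B\|\le\eps,\qquad \kappa\le\eps/\sqrt N,\qquad \rho:=\kappa N\ge\rho_0 .
\end{equation}
Here $\eps\le1/100$ is a small absolute constant, fixed in Lemma~\ref{lem:confined}, and $\rho_0$ is a large absolute constant chosen afterwards. The letters $c,C$ denote positive absolute constants that may change between occurrences. The constants in $O(\cdot)$ are also absolute. Note that \eqref{eq:assume} gives $\rho\le\sqrt N$ and $\kappa\le\eps^2/\rho$.

For $\sigma=(x,y)\in\{\pm1\}^N\times\{\pm1\}^N$, let $X=\sum_ix_i$, $Y=\sum_jy_j$ and $M=X+Y$. Define
\[
 \nu(\sigma)\propto e^{x^\top By},\qquad Z=\nu(e^{\kappa XY}),\qquad \pi(\sigma)=\frac{\nu(\sigma)e^{\kappa XY}}Z .
\]
Thus $\pi$ is the Restricted Boltzmann Machine on $n=2N$ spins with weights $\kappa\one\one^\top+B$. Both $\nu$ and $\pi$ are invariant under $\sigma\mapsto-\sigma$. Since $|x^\top By|\le\eps N$, the all-plus configuration alone gives
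\begin{equation}\label{eq:Z}
 Z\ge4^{-N}e^{-2\eps N}e^{\rho N}\ge e^{(\rho-2)N}.
\end{equation}

A \emph{$k$-phase sampler} is a product of $k$ Markov kernels, each of which preserves $\pi$ and leaves one of the two layers unchanged. The alternating scan is a $2$-phase sampler.

\begin{theorem}\label{thm:lower}
Under \eqref{eq:assume}, both $T_{rel}(P_{RU})$ and $T_{mix}(P_{RU})$ are at most $CnZ$. For every $k$-phase sampler $P$, both $T_{rel}(P)$ and $T_{mix}(P)$ are at least $\dfrac{c\rho Z}{k\log\rho}$.
\end{theorem}

The following picture may help in reading the proof. In the coordinates $(X,Y)/\sqrt N$, the two modes of $\pi$ are joined by a saddle at the origin, where the density is about $1/Z$. The saddle has width $\rho^{-1/2}$ and also length $\rho^{-1/2}$. Random updates move diffusively, so these two factors cancel, and the flux per $n$ updates is about $1/Z$. A layerwise sampler moves parallel to the axes. It has to stop in the region $XY\le0$, whose mass is only $O(\log\rho/(\rho Z))$.

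\subsection{The Bottleneck for Layerwise Samplers}

\begin{lemma}\label{lem:neck}
The probability $\zeta:=\pi(XY\le0)$ is at most $C\log\rho/(\rho Z)$.
\end{lemma}

\begin{proof}
Under $\nu$ and given $y$, the spins $x_i$ are independent. Their variances $q_i=1-\tanh^2((By)_i)$ sum to at least $N-|By|^2\ge N/2$. The conditional characteristic function of $X$ therefore has modulus
\[
 \prod_i(1-q_i\sin^2t)^{1/2}\le e^{-N\sin^2(t)/4}.
\]
Fourier inversion gives $\nu(X=j\mid y)\le C/\sqrt N$ for every $j$. Exchanging the layers gives $\nu(Y=l)\le C/\sqrt N$ for every $l$. For $l\ne0$, summing a geometric series yields
\[
 \nu\big(e^{-\kappa|XY|}\mid Y=l\big)\le\frac C{\sqrt N}\Big(1+\frac1{\kappa|l|}\Big).
\]
Let $l_0=\sqrt N/\rho\ge1$. Then $\nu(|Y|\le l_0)\le C/\rho$, and
\[
 \nu\big(|Y|^{-1}\one_{\{|Y|>l_0\}}\big)\le\frac C{\sqrt N}\sum_{l_0<l\le\sqrt N}\frac1l+\frac1{\sqrt N}\le\frac{C\log\rho}{\sqrt N}.
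\]
Hence
\[
 Z\zeta\le\nu\big(e^{-\kappa|XY|}\big)\le\frac C\rho+\frac C{\sqrt N}+\frac{C\log\rho}{\kappa N}\le\frac{C\log\rho}\rho.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:phase}
Every $k$-phase sampler $P$ has $T_{rel}(P)\ge1/(4k\zeta)$ and $T_{mix}(P)\ge1/(8k\zeta)$.
\end{lemma}

\begin{proof}
Let $f=\operatorname{sgn}X$, with $\operatorname{sgn}0=0$. Then $\pi(f)=0$ and $|f|\le1$. Run $t\ge1$ steps of $P$ from stationarity, and record the configuration at the start and after each phase. With probability at least $1-(kt+1)\zeta$, all recorded configurations have $XY>0$. Each phase fixes $X$ or $Y$, so on this event $f$ is nonzero and never changes. Thus
\[
 \ip{f,P^tf}\ge1-2(kt+1)\zeta\ge1-4kt\zeta .
\]
Taking $t=1$ gives the first bound. For $t=T_{mix}(P)\ge1$ we have $|P^tf|\le1/e$ everywhere, so $4kt\zeta\ge1-1/e>1/2$.
\end{proof}

\subsection{Confined Measures}

We now turn to random updates. We first study measures in which $X$ and $Y$ are held in place by a quadratic potential.

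\begin{lemma}[cf.\ \citealp{Wang}, Lemma~3.4]\label{lem:two}
There is $J_0>0$ such that the following holds. Let $\mu(\sigma)\propto\exp(J\sigma_1\sigma_2+h_1\sigma_1+h_2\sigma_2)$ on $\{\pm1\}^2$, with $|J|\le J_0$ and arbitrary $h_1,h_2$. Then every $f$ satisfies
\[
 \ip{Q_1f,Q_2f}+J\mu(q_1q_2\,\partial_1f\,\partial_2f)\ge-CJ^2\big(\|Q_1f\|^2+\|Q_2f\|^2\big).
\]
\end{lemma}

\begin{proof}
Put $t_i=\tanh h_i$, $\theta=\tanh J$ and $\omega=(1-t_1^2)(1-t_2^2)$. Then
\begin{gather*}
 \mu(\sigma)=\frac{(1+t_1\sigma_1)(1+t_2\sigma_2)(1+\theta\sigma_1\sigma_2)}{4(1+\theta t_1t_2)},\\
 \sigma_1-m_1=\frac{\sigma_1(1-t_1\sigma_1)(1-\theta\sigma_1\sigma_2)}{1+\theta t_1\sigma_2},\qquad
 q_1=\frac{(1-t_1^2)(1-\theta^2)}{(1+\theta t_1\sigma_2)^2},
\end{gather*}
and symmetrically for the second spin. Uniformly in the fields, we get $q_1q_2=\omega(1+O(J))$ and
\[
 \mu(\sigma)(\sigma_1-m_1)(\sigma_2-m_2)
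 =\frac{\omega\sigma_1\sigma_2}4\Big(1-J(\sigma_1\sigma_2+t_1t_2+t_1\sigma_2+t_2\sigma_1)+O(J^2)\Big).
\]
Let $K(\sigma)=\mu(\sigma)\big[(\sigma_1-m_1)(\sigma_2-m_2)+Jq_1q_2\big]$. Then $K(\sigma)=\omega(\sigma_1\sigma_2/4+O(J))$. The first-order terms cancel in the sum over $\sigma$, so $\sum_\sigma K(\sigma)=O(\omega J^2)$.

Write $f=a_0+a_1\sigma_1+a_2\sigma_2+a_3\sigma_1\sigma_2$. For small $J_0$, the left side of the claim equals
\begin{align*}
 \sum_\sigma K(\sigma)(a_1+a_3\sigma_2)(a_2+a_3\sigma_1)
 &\ge\omega\Big(\tfrac12a_3^2-C|J||a_3|(|a_1|+|a_2|)-CJ^2|a_1a_2|\Big)\\
 &\ge-C\omega J^2(a_1^2+a_2^2).
\end{align*}
Finally, $q_1\ge c(1-t_1^2)$, each value of $\sigma_2$ has probability at least $c(1-t_2^2)$, and one of these values has $(a_1+a_3\sigma_2)^2\ge a_1^2$. Hence $\|Q_1f\|^2\ge c\omega a_1^2$. Likewise $\|Q_2f\|^2\ge c\omega a_2^2$.
\end{proof}

\begin{lemma}\label{lem:confined}
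Let $0\le t\le\kappa$ and $h_1,h_2\in\mathbb R$, and let
\[
 \mu\propto\nu\cdot\exp\Big(-\frac t2(X^2+Y^2)+h_1X+h_2Y\Big).
\]
If $\eps$ is small enough, then:
\begin{enumerate}
\item $\Var_\mu(f)\le2\cE_\mu(f)$ for every $f$;
\item $\Var_\mu(X)\le(t+\frac1{2N})^{-1}$;
\item if $t=\kappa$, then $\mu\big((X-\mu(X))^4\big)\le C/\kappa^2$.
\end{enumerate}
The last two statements also hold for $Y$.
\end{lemma}

\begin{proof}
All operators and forms in this proof refer to $\mu$. This is an Ising measure whose coupling matrix $J$ has zero diagonal, entries $-t$ within a layer, and entries $B_{ij}$ across the layers. Each row satisfies $\sum_vJ_{uv}^2\le Nt^2+\eps^2\le2\eps^2$.

Let $g_v=q_v\partial_vf$. Apply Lemma~\ref{lem:two} to each pair of spins, conditionally on the others, and sum:
\[
 \|Lf\|^2=\cE(f)+\sum_{u\ne v}\ip{Q_uf,Q_vf}\ge(1-C\eps^2)\cE(f)-\mu(g^\top Jg).
\]
Pointwise,
\[
 g^\top Jg\le(\eps+t)|g|^2-t\Big(\sum_{v\in V_1}g_v\Big)^2-t\Big(\sum_{v\in V_2}g_v\Big)^2 .
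\]
By \eqref{eq:dirichlet}, $\mu(|g|^2)\le\cE(f)$ and $\mu(\sum_{v\in V_1}g_v)=\cE(f,X)$. For small $\eps$, Jensen's inequality now gives
\begin{equation}\label{eq:bochner}
 \|Lf\|^2\ge\tfrac12\cE(f)+t\,\cE(f,X)^2+t\,\cE(f,Y)^2 .
\end{equation}
Applied to eigenfunctions, this proves (1).

For (2), solve $Lf=X-\mu(X)$. Then $\|Lf\|^2=\cE(f,X)=\Var(X)$. Since $\cE(X)\le N$, Cauchy--Schwarz gives $\cE(f)\ge\Var(X)^2/N$. So \eqref{eq:bochner} yields $\Var(X)\ge(\frac1{2N}+t)\Var(X)^2$.

For (3), note that (2) holds for every $h_1$. The second derivative of $u\mapsto\log\mu(e^{uX})$ is thus at most $1/\kappa$ everywhere. Consequently $\mu\big(\cosh(\sqrt\kappa(X-\mu(X)))\big)\le e^{1/2}$, which implies (3).
\end{proof}

\subsection{Crossing the Saddle}

For $h\in\mathbb R$, define
\[
 w(h)=\pi\big(e^{-\kappa(M-h)^2/2}\big),\qquad \mu_h=\frac{\pi\cdot e^{-\kappa(M-h)^2/2}}{w(h)} .
\]
Expanding the square cancels the term $\kappa XY$, and leaves
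\[
 \mu_h\propto\nu\cdot\exp\Big(-\frac\kappa2(X^2+Y^2)+\kappa hM\Big).
\]
So Lemma~\ref{lem:confined} applies with $t=\kappa$. A subscript $h$ will indicate a quantity that belongs to $\mu_h$. The function $w$ is even, and
\begin{equation}\label{eq:derivatives}
 \frac d{dh}\mu_h(f)=\kappa\Cov_h(f,M),\qquad(\log w)''(h)=\kappa^2\Var_h(M)-\kappa .
\end{equation}

Lemma~\ref{lem:confined} and Cauchy--Schwarz give $\Cov_h(f,M)^2\le C(N/\rho)\cE_h(f)$. The next lemma gains a further factor $\rho$, because under $\mu_h$ the magnetization relaxes at rate of order $\rho$. The separation between the two samplers comes from this gain.

\begin{lemma}\label{lem:key}
For $|h|\le h_0:=N/4$ and every $f$,
\[
 \Cov_h(f,M)^2\le\frac{CN}{\rho^2}\,\cE_h(f),\qquad\frac3{2\kappa}\le\Var_h(M)\le\frac4\kappa .
\]
\end{lemma}

\begin{proof}
The upper bound on the variance follows from Lemma~\ref{lem:confined}(2). For the other two bounds, we show that the centred version of $X$ is an approximate eigenfunction of $L_h$. Put
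\[
 \xi=X-\mu_h(X),\qquad b=\kappa(h-\mu_h(X)),\qquad a_i=(By)_i+\kappa x_i .
\]
We have $\mu_h(\xi^2)\le1/\kappa$, $\mu_h(\xi^4)\le C/\kappa^2$, and pointwise $\sum_i|a_i|\le2\eps N$. The conditional mean of $x_i$ is $\tanh(a_i+b-\kappa\xi)$, so
\begin{equation}\label{eq:LX}
 L_hX=X-\sum_i\tanh(a_i+b-\kappa\xi).
\end{equation}
Define $F_0=\sum_i\tanh(a_i+b)$, $F_1=\sum_i\tanh'(a_i+b)$ and $\bar F=\mu_h(F_1)$.

\emph{Step 1: $N/2\le F_1\le N$.}
The left side of \eqref{eq:LX} has mean zero. Hence
\[
 |\mu_h(X)-N\tanh b|\le2\eps N+N\sqrt\kappa\le3\eps N .
\]
Since $b$ and $\tanh b$ have the same sign and $h=\mu_h(X)+b/\kappa$,
\[
 N|\tanh b|\le|N\tanh b+b/\kappa|\le|h|+3\eps N\le N/3 .
\]
The function $\tanh'$ is $1$-Lipschitz and at most $1$. So $N\ge F_1\ge(8/9-2\eps)N\ge N/2$.

\emph{Step 2: $\Var_h(F_0)$ and $\Var_h(F_1)$ are at most $CN$.}
Both functions have the form $F=\sum_i\varphi(a_i)$ with $|\varphi'|\le1$ and $|\varphi''|\le2$. Here $a=\Gamma\sigma$ for the matrix $\Gamma=(\kappa I\ \ B)$, and $\|\Gamma\|\le1$. By Taylor's theorem,
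\[
 |\partial_vF|\le\Big|\sum_i\Gamma_{iv}\varphi'(a_i)\Big|+2\sum_i\Gamma_{iv}^2 .
\]
The squares of the first terms sum over $v$ to at most $N$, and each second term is at most $2$. Thus $\cE_h(F)\le CN$, and Lemma~\ref{lem:confined}(1) applies.

\emph{Step 3: linearization.}
Expanding \eqref{eq:LX} in $\kappa\xi$ gives
\[
 L_hX=(1+\kappa\bar F)\xi+U,\qquad U=\mu_h(X)-F_0+\kappa\xi(F_1-\bar F)+U',\qquad |U'|\le N\kappa^2\xi^2 .
\]
By Steps 1 and 2, $\mu_h((F_1-\bar F)^4)\le N^2\Var_h(F_1)\le CN^3$. With Cauchy--Schwarz and $\kappa\le1/\sqrt N$, we obtain
\[
 \Var_h(U)\le C\big(N+\kappa^2\cdot\kappa^{-1}N^{3/2}+N^2\kappa^4\cdot\kappa^{-2}\big)\le CN .
\]
Taking the covariance of $L_hX$ with $f$ yields
\begin{equation}\label{eq:cov}
 (1+\kappa\bar F)\Cov_h(f,X)=\cE_h(f,X)-\Cov_h(f,U).
\end{equation}

\emph{Step 4: conclusion.}
Each term on the right of \eqref{eq:cov} is at most $C\sqrt{N\cE_h(f)}$ in absolute value. For the first term this follows from $\cE_h(X)\le N$, and for the second from Lemma~\ref{lem:confined}(1). Since $\kappa\bar F\ge\rho/2$, we get $\Cov_h(f,X)^2\le CN\rho^{-2}\cE_h(f)$. The same holds for $Y$, which proves the first claim.

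Now take $f=M$ in \eqref{eq:cov}. We have
\[
 \cE_h(M,X)=\sum_i\mu_h\big(\tanh'(a_i+b-\kappa\xi)\big)=\bar F+O(N\sqrt\kappa),\qquad |\Cov_h(M,U)|\le C\sqrt{N/\kappa}.
\]
Both error terms are $O(N/\sqrt\rho)$. For large $\rho_0$, it follows that
\[
 \kappa\Cov_h(M,X)=\frac{\kappa\bar F}{1+\kappa\bar F}\big(1+O(\rho^{-1/2})\big)\ge\frac34 .
\]
Adding the same inequality for $Y$ gives $\kappa\Var_h(M)\ge3/2$.
\end{proof}

\begin{corollary}\label{cor:cross}
The following statements hold.
\begin{enumerate}
\item $w(h)\ge e^{\kappa h^2/4}/(3\rho Z)$ for $|h|\le h_0$.
\item $\mu_{h_0}(M\le0)=\mu_{-h_0}(M\ge0)\le1/4$.
\item $\big(\mu_{h_0}(f)-\mu_{-h_0}(f)\big)^2\le CZ\,\cE(f)$ for every $f$, where $\cE$ is the Dirichlet form of $\pi$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\Phi(t)=\log\nu(e^{-t(X^2+Y^2)/2})$. In Lemma~\ref{lem:confined} with $h_1=h_2=0$, both $X$ and $Y$ have mean zero. So $\Phi'(t)\ge-(t+\frac1{2N})^{-1}$ on $[0,\kappa]$, and
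\[
 Zw(0)=e^{\Phi(\kappa)}\ge\frac1{1+2\rho}\ge\frac1{3\rho}.
\]
By \eqref{eq:derivatives} and Lemma~\ref{lem:key}, $(\log w)''\ge\kappa/2$ on $[-h_0,h_0]$. As $w$ is even, (1) follows.

Similarly, $\mu_0(M)=0$ and $\frac d{dh}\mu_h(M)\ge3/2$, so $\mu_{h_0}(M)\ge3N/8$. Chebyshev's inequality gives $\mu_{h_0}(M\le0)\le C/(\rho N)$, which proves (2).

For (3), the definition of $\mu_h$ gives
\[
 \int_{\mathbb R}w(h)\mu_h(\sigma)\,dh=c_0\kappa^{-1/2}\pi(\sigma),\qquad\text{where } c_0=\int_{\mathbb R}e^{-u^2/2}\,du .
\]
The coefficient in the second formula of \eqref{eq:dirichlet} is a minimum of linear functions of the measure, because $\frac{pq}{p+q}=\min_u\{pu^2+q(1-u)^2\}$. Hence
\[
 \int_{\mathbb R}w(h)\cE_h(f)\,dh\le c_0\kappa^{-1/2}\cE(f).
\]
By \eqref{eq:derivatives}, Lemma~\ref{lem:key}, Cauchy--Schwarz and (1),
\begin{align*}
 \big(\mu_{h_0}(f)-\mu_{-h_0}(f)\big)^2
 &\le\frac{C\kappa^2N}{\rho^2}\int_{-h_0}^{h_0}w(h)\cE_h(f)\,dh\int_{-h_0}^{h_0}\frac{dh}{w(h)}\\
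 &\le\frac CN\cdot\frac{\cE(f)}{\sqrt\kappa}\cdot\frac{\rho Z}{\sqrt\kappa}=CZ\,\cE(f).\qedhere
\end{align*}
\end{proof}

\subsection{Relaxation and Mixing of Random Updates}

Away from the saddle, a crude estimate is enough. Let $f_+$ and $f_-$ be the values of $f$ at the all-plus and all-minus configurations. Define $\tilde f=f_+$ on $\{M\ge0\}$ and $\tilde f=f_-$ on $\{M<0\}$.

\begin{lemma}\label{lem:paths}
Every $f$ satisfies $\|f-\tilde f\|^2\le e^{4N}\cE(f)$.
\end{lemma}

\begin{proof}
Let $M(\sigma)\ge0$. Then $X\ge0$ or $Y\ge0$; say $Y\ge0$. Flip the negative spins of $x$ one at a time, and then those of $y$. This path reaches the all-plus configuration in at most $2N$ steps, and $XY$ never decreases along it. Every configuration on it therefore has probability at least $e^{-2\eps N}\pi(\sigma)$. By \eqref{eq:dirichlet} and Cauchy--Schwarz,
\[
 \pi(\sigma)\big(f(\sigma)-f_+\big)^2\le4Ne^{2\eps N}\cE(f).
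\]
The case $M(\sigma)<0$ is symmetric. Sum over the $4^N$ configurations, and use $4Ne^{2\eps N}4^N\le e^{4N}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The bounds for $k$-phase samplers follow from Lemmas~\ref{lem:neck} and~\ref{lem:phase}.

Next consider the relaxation time of $P_{RU}$. Pointwise, $\mu_h\le\pi/w(h)$. For large $\rho_0$, Lemma~\ref{lem:paths} and Corollary~\ref{cor:cross}(1) give
\[
 \big(\mu_{\pm h_0}(f-\tilde f)\big)^2\le\frac{\|f-\tilde f\|^2}{w(h_0)}\le3\rho\,e^{4N-\rho N/64}Z\,\cE(f)\le Z\,\cE(f).
\]
By Corollary~\ref{cor:cross}(2), $|\mu_{h_0}(\tilde f)-\mu_{-h_0}(\tilde f)|\ge|f_+-f_-|/2$. Combining these two bounds with Corollary~\ref{cor:cross}(3), we find that $(f_+-f_-)^2\le CZ\,\cE(f)$. Since $e^{4N}\le Z$ by \eqref{eq:Z},
\[
 \Var(f)\le2\|f-\tilde f\|^2+2\Var(\tilde f)\le CZ\,\cE(f).
\]
Thus $1/\gamma\le CZ$, and $T_{rel}(P_{RU})\le CnZ$.

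It remains to bound the mixing time. Let $0<\gamma\le\gamma'$ be the three smallest eigenvalues of $L$, counted with multiplicity, and let $\varphi$ be an eigenfunction for $\gamma$. The span of the first three eigenfunctions contains a nonzero $f$ with $f_+=f_-=0$. Lemma~\ref{lem:paths} then shows that $\gamma'\ge e^{-4N}$. Also, $\pi_{min}\ge4^{-N}e^{-2(\rho+\eps)N}\ge e^{-4\rho N}$.

Fix a starting configuration $\sigma$, and write
\[
 P_{RU}^t(\sigma,\cdot)/\pi(\cdot)-1=u_t+r_t,
\]
where $u_t$ is a multiple of $\varphi$ and $r_t$ is orthogonal to $\varphi$ and to the constants. By reversibility,
\[
 u_{t+1}=(1-\gamma/n)u_t,\qquad \|r_t\|\le e^{-t\gamma'/n}\pi_{min}^{-1/2}.
\]
For $t\ge t_1:=\lceil ne^{4N}(2\rho N+3)\rceil$, we have $\|r_t\|\le e^{-3}$. The $L_1(\pi)$ norm of $u_t+r_t$ is always at most $2$, so that of $u_{t_1}$ is at most $3$. At time $t=t_1+\lceil3n/\gamma\rceil$, the $L_1(\pi)$ norm of $u_t+r_t$ is therefore at most $4e^{-3}<1/e$. By \eqref{eq:Z}, $t_1\le CnZ$. Hence $T_{mix}(P_{RU})\le CnZ$.
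\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
Let $p=d/N$, $\kappa=\eps p/\lambda$ and $B=\frac\eps\lambda(A-p\one\one^\top)$. Then $\frac\eps\lambda A=\kappa\one\one^\top+B$ and $\|B\|\le\eps$. As $p\le1/2$, every entry of $A-p\one\one^\top$ has absolute value at least $p$. Looking at one column gives $\lambda\ge p\sqrt N$, so $\kappa\le\eps/\sqrt N$. Finally, $\rho=\eps d/\lambda\ge\rho_0$ when $d/\lambda$ is large enough. Thus \eqref{eq:assume} holds, and we apply Theorem~\ref{thm:lower} with $k=2$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:lower} does not depend on how a layer is updated. Replacing Gibbs updates by Metropolis or over-relaxed updates within a layer cannot remove the loss. On the complete bipartite graph, interleaving the two layers does remove it \citep{HDMR,GKZ}. On our model, a scan order can match random updates only if it switches layers $\Omega(\rho/\log\rho)$ times per epoch.
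\end{remark}

\section{Sparse Architectures in Machine Learning}\label{sec:ml}

Write $s(G)$ for the supremum of $s(\pi)$ over all Markov random fields on $G$.

\subsection{Restricted Boltzmann Machines}

Theorem~\ref{thm:upper} and Example~\ref{ex:biclique} give $N\le s(K_{N,N})\le N+1$. Pruning half of the connections at random reduces this to about its square root.

\begin{corollary}
Let $G$ contain each edge of $K_{N,N}$ independently with probability $1/2$. With probability tending to one,
\[
 c\,\frac{\sqrt N}{\log N}\le s(G)\le C\sqrt N .
\]
\end{corollary}

\begin{proof}
An $N\times N$ matrix of independent uniform signs has norm at most $C\sqrt N$ with probability tending to one \citep[Theorem~4.4.5]{Ver}. Apply Theorem~\ref{thm:main} with $d=N/2$ and $\lambda=C\sqrt N$.
\end{proof}

By a union bound, such a graph almost never contains $K_{m,m}$ with $m\ge2\log_2N$. Placing Example~\ref{ex:biclique} inside it would thus give only a logarithmic lower bound. The loss also persists when every ball of a prescribed radius is a tree.

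\begin{corollary}
For every sufficiently large $\Delta$ and every $g\ge6$, the supremum of $s(G)$ over bipartite graphs of maximum degree at most $\Delta$ and girth at least $g$ lies between $c\sqrt\Delta/\log\Delta$ and $2\sqrt\Delta+5$.
\end{corollary}

\begin{proof}
For the upper bound, use Theorem~\ref{thm:upper}(2) with any orientation, $k=\Delta$ and $\ell=1$. For the lower bound, choose a prime $q\equiv1\pmod4$ with $\Delta/2\le q<\Delta$. \citet{LPS} construct $(q+1)$-regular bipartite graphs of arbitrarily large girth whose second singular value is at most $2\sqrt q$. Apply Theorem~\ref{thm:main}(1) to these graphs.
\end{proof}

\subsection{Deep Boltzmann Machines}

A Deep Boltzmann Machine is bipartite, with the odd layers on one side and the even layers on the other. Orient every connection towards the lower layer. If each unit has at most $k$ inputs from the layer below, and two units share at most $\ell$ inputs, then Theorem~\ref{thm:upper}(2) gives
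\[
 s(\pi)\le1+4\ell+2\sqrt k .
\]
This holds for all weights, depths, widths and fan-outs.

For $1\le\ell\le k$, the term $\ell$ is necessary by Example~\ref{ex:biclique}, and the term $\sqrt k$ is necessary up to a logarithm by the last corollary. Indeed, either example can be placed between two consecutive layers, with all other weights set to zero. This only adds independent variables, which changes neither $\gamma$ nor $T_{rel}(P_{AS})$.

\section{Concluding Remarks}

The factor $n$ in the comparison of \citet{GKZ} can be replaced by a constant on planar graphs and lattices, and by $O(\sqrt d)$ on the expanders of Theorem~\ref{thm:main} with $\lambda=O(\sqrt d)$. On those expanders, no improvement beyond a further factor $O(\log d)$ is possible, even for binary machines with equal weights. We have not determined whether the exact order is $\sqrt d$, $\sqrt d/\log d$, or something in between. We also do not know whether the best certificate in Lemma~\ref{lem:cert} determines $s(G)$ up to logarithmic factors for every bipartite graph.

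\end{document}
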